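# When Can a Conservative Bellman Operator Replace Adversarial Model Training?

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based offline reinforcement learning (RL) guards against model error in two ways. One trains an adversarial model against the policy, which is costly but sample-efficient for every finite model class. The other, taken by MICRO, fits the models once and puts the conservatism into the Bellman operator. This paper determines, for every finite model class $\mathcal P$, when the second way works. The answer is one function $\omega$ of the class, its *star modulus*. With $n$ transitions, every such operator has worst-case regret $\Omega(\omega(1/n))$. Penalizing the mean squared disagreement of a suitably chosen ensemble gives regret $O(H^2\omega(C\log|\mathcal P|/n))$, where $H$ is the effective horizon and $C$ is the single-policy concentrability coefficient. Three consequences follow. A sample-efficient conservative operator exists if and only if the class can be explored online within every set of policies. Taking the minimum over an ensemble can be exponentially worse than this penalty, however the ensemble is chosen. For dynamics given by one ReLU neuron, every such operator needs exponentially more data than adversarial training.

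## 1 Introduction

Offline RL learns a policy from a fixed dataset. The dataset rarely covers the whole environment, so the usual goal is to compete with every policy that it does cover [Jin et al., 2021; Rashidinejad et al., 2021].

Model-based methods fit the dynamics and plan in the fitted model. A planner exploits model errors, so some conservatism is needed, and it comes in two types.

The first type optimizes the policy against an adversarial model that is consistent with the data [Uehara and Sun, 2022; Rigter et al., 2022; Bhardwaj et al., 2023]. Its sample complexity is logarithmic in the size of the model class, with no structural assumption. However, the model must be retrained as the policy changes.

The second type trains its models once and modifies the Bellman backup by a penalty or an uncertainty set [Yu et al., 2020; Kidambi et al., 2020; Sun et al., 2023]. MICRO [Liu et al., 2024] proposes such an operator as a cheap substitute for the first type: it backs up the worst next state predicted by an ensemble. Its guarantee involves the concentrability of the *learned* policy, so it does not establish the substitution. Other analyses of this type assume a pointwise bound on the model error or a special model structure. *For which model classes can a conservative Bellman operator replace adversarial model training, and which operator should be used?*

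This paper answers both parts. The main contributions are as follows.

- **A characterization for every class.** The best regret attainable by these operators is determined by the star modulus, up to a factor $H^2$ in regret and $C\log|\mathcal P|$ in sample size (Theorems 1 and 2).
- **A universal operator.** If any such operator works, then so does the mean squared disagreement of an ensemble. It need not bound the model error pointwise, and the ensemble size does not depend on the number of states.
- **An equivalence with exploration.** Building such an operator is polynomially equivalent in sample complexity to online exploration within every policy set (Theorem 3 and Corollary 1).
- **Two exponential separations.** MICRO's ensemble backup fails on a class where the universal operator succeeds (Theorem 4). All such operators fail on a class where adversarial training succeeds (Corollary 2).

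## 2 Related Work

**Model-free offline RL:** Pessimistic value iteration subtracts a pointwise uncertainty quantifier [Jin et al., 2021]. In linear problems, pessimism about the total return improves the resulting bounds by polynomial factors [Xie et al., 2021; Li et al., 2022]. These works compare particular algorithms. Ghasemipour et al. [2022] show that critic ensembles with shared targets can be optimistic, through a mechanism different from the one found here.

**Model-based offline RL:** Uehara and Sun [2022] prove single-policy guarantees for adversarial training over arbitrary classes, and Wang et al. [2024] sharpen them to horizon-free and second-order bounds. The former paper notes that pointwise error bounds, as assumed by Chang et al. [2021], are available only for special models. The closest positive result is Rep-LCB [Uehara et al., 2022]. Its penalty is valid on average rather than pointwise, for low-rank models and a behavior policy bounded away from zero. Lu et al. [2022] compare ensemble penalties empirically.

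**Robust RL:** Rectangular uncertainty sets give contractive Bellman operators [Iyengar, 2005; Nilim and El Ghaoui, 2005]. Both worst-member backups [Lin et al., 2026] and adversarial model learning [Qiao et al., 2026] remain in active use.

**Selective prediction and exploration:** The star modulus is modeled on the star number and on disagreement coefficients [Hanneke and Yang, 2015; Foster et al., 2021b]. In classification, abstaining wherever an error is possible can be vacuous [El-Yaniv and Wiener, 2010], while access to the test points removes the difficulty [Goldwasser et al., 2020]. Corollary 2 is an RL counterpart of that contrast. The upper bound in Theorem 3 uses the information-ratio and decision-estimation methods [Russo and Van Roy, 2016; Foster et al., 2021a; Chen et al., 2022].

**This work:** It differs from the above in three ways. 1) Disagreement is measured along policies instead of at points, which is what makes the condition both necessary and sufficient. 2) The lower bounds hold for all operators and for every class. 3) The upper bound needs neither a calibrated uncertainty estimate nor a structural assumption.

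## 3 Preliminaries

**Markov decision process:** Let $\mathcal S$ and $\mathcal A$ be finite, let $s_0\notin\mathcal S$ be the start state, and let $\mathcal X=(\mathcal S\cup\{s_0\})\times\mathcal A$. A *model* is a kernel $P:\mathcal X\to\Delta(\mathcal S)$. Write $P_xu=\sum_{s'}P(s'|x)u(s')$. The discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$.

A *task* consists of a reward $r(x,s')\in[0,1]$ and a payoff $v(s)\in[0,H]$. The agent may stop at any state and collect $v(s)$, the known value of a fallback controller. A policy $\pi$, possibly randomized and history-dependent, that stops at time $\sigma\le\infty$ has return

$$J_P(\pi)=\mathbb E\Big[\sum_{t<\sigma}\gamma^t r(x_t,s_{t+1})+\gamma^\sigma v(s_\sigma)\Big].$$

An ordinary MDP is the case $v\equiv0$, where continuing arbitrarily is never worse than stopping.

The occupancy of $\pi$ is $d^\pi_P(x)=(1-\gamma)\sum_t\gamma^t\Pr(t<\sigma,\ x_t=x)$. Occupancies have total mass at most one and form the polytope

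$$\mathcal D(P)=\Big\{d\ge0:\ \sum_a d(s,a)\le(1-\gamma)\mathbf 1\{s=s_0\}+\gamma\sum_x d(x)P(s|x)\ \text{ for all }s\Big\}.$$

Its vertices are occupancies of deterministic stationary policies [Puterman, 1994, Chapter 6].

**Divergences:** Let $\mathrm{TV}$ be total variation distance and let $h^2(p,p')=1-\sum\sqrt{pp'}$ be the squared Hellinger distance. Then $h$ is a metric, $\mathrm{TV}\le\sqrt2\,h$, and $h^2\le\mathrm{KL}/2$. For two models, $\tau_{P,P'}(x)$ and $h^2_{P,P'}(x)$ denote $\mathrm{TV}$ and $h^2$ between $P(\cdot|x)$ and $P'(\cdot|x)$. Write $\langle d,f\rangle=\sum_xd(x)f(x)$.

**Model-based offline RL:** Let $P^\star$ be the true model and let $\mu$ be an unknown measure on $\mathcal X$ of mass at most one. The dataset has $n$ independent records. Each equals $(x,s')$ with probability $\mu(x)P^\star(s'|x)$ and is empty otherwise, as happens when a behavior policy has stopped. The concentrability coefficient $C_\pi$ is the least $c$ with $d^\pi_{P^\star}\le c\mu$.

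Given a model class $\mathcal P$ and $\delta\in(0,1)$, put $L=\log(2|\mathcal P|/\delta)$. Let $\widehat P$ maximize the likelihood over $\mathcal P$. Let $\mathcal V$ be the set of models whose log-likelihood is within $L$ of the maximum.

## 4 Problem Formulation

The only assumption on the class is the following.

**Assumption 1 (Realizability).** *$\mathcal P$ is finite and contains $P^\star$.*

The benchmark is the known guarantee for adversarial training. A proof in the present notation is given in Appendix A.1.

**Proposition 1 (Adversarial training; Uehara and Sun, 2022).** *Let $\pi_{\rm adv}$ maximize $\min_{P\in\mathcal V}J_P(\pi)$. With probability at least $1-\delta$, for all tasks and policies $\pi$,*

$$J_{P^\star}(\pi)-J_{P^\star}(\pi_{\rm adv})\le H^2\sqrt{3C_\pi L/n}.$$

The minimizing model here depends on the task and on the policy. The methods studied in this paper avoid that dependence.

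**Definition 1 (Conservative Bellman operator).** *A conservative backup is a family of maps $B_x:\mathbb R^{\mathcal S}\to\mathbb R$, $x\in\mathcal X$, such that*

1. *$B_x(u)\le B_x(u')$ whenever $u\le u'$;*
2. *$B_x(u+c)\le B_x(u)+c$ for every constant $c\ge0$;*
3. *$B_x(0)\le0$.*

*For a task $(r,v)$, its operator is*

$$\mathcal TV(s)=\max\Big\{v(s),\ \max_aB_{s,a}\big(r(s,a,\cdot)+\gamma V\big)\Big\}.$$

*A **frozen learner** builds $B$ from the dataset by an arbitrary randomized rule. Given a task, it returns a policy $\widehat\pi$ that is greedy for the fixed point of $\mathcal T$.*

Conditions 1 and 2 are the conditions of Blackwell [1965], and they make $\mathcal T$ a $\gamma$-contraction. The definition includes all $(s,a)$-rectangular uncertainty sets, all nonnegative penalties, and empirical backups at observed pairs. It also includes the ensemble backup of MICRO,

$$B_x(u)=(1-\beta)\,\frac1N\sum_{k=1}^N\mathbb E\,u(s_k')+\beta\,\mathbb E\min_{k\le N}u(s'_k),\qquad s'_k\sim P_k(\cdot|x),\tag{1}$$

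for $\beta\in[0,1]$, the range used by Liu et al. [2024].

Some methods replace the maximum over actions by an entropy-regularized or $s$-rectangular step. A second formulation covers them. Append to the state an observed *goal* $z$, uniform on $\{1,\dots,M\}$, which never changes and does not affect the dynamics. Each goal has its own task, and returns are averaged over goals. Records and concentrability refer to the augmented state.

**Definition 2 (Goal-wise learner).** *A learner is goal-wise if the policy it uses under goal $z$ is a randomized function of $z$, the dataset, and the task of goal $z$.*

Any form of dynamic programming is goal-wise if its backups are fitted without the rewards and use only states with the same goal. No monotonicity or greediness is required.

The difficulty for both kinds of learner is that conservatism is fixed before the policy is known. The usual response is to bound the model error at every pair, but Section 6.2 shows that this can be vacuous on an easy class. *What weaker requirement is enough, and when can it be met?*

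## 5 Methodology

### 5.1 Reformulation as an Ensemble Design Problem

A covered policy may be a mixture of many policies, each of which is uncovered. The next definition measures how much model error can hide in such a mixture.

**Definition 3 (Star modulus).** *An $\eta$-star consists of a center $P_0\in\mathcal P$ and finitely many triples $(w_i,d_i,P_i)$. Here $w$ is a probability vector, $d_i\in\mathcal D(P_0)$, $P_i\in\mathcal P$, and the mixture $\bar d=\sum_iw_id_i$ satisfies*

$$\langle\bar d,h^2_{P_0,P_i}\rangle\le\eta\quad\text{for every }i.$$

*The star modulus is*

$$\omega(\eta)=\max_{\eta\text{-stars}}\ \sum_iw_i\langle d_i,\tau_{P_0,P_i}\rangle.$$

Thus each $P_i$ is hard to distinguish from $P_0$ under the mixture, but may differ from it under its own policy.

Splitting each $d_i$ into vertices changes neither the objective nor $\bar d$. So $\omega(\eta)$ is the largest value of finitely many linear programs, and it is attained with deterministic stationary policies. The function $\omega$ is nondecreasing. Replacing each $d_i$ by $d_i/c$ shows that

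$$\omega(c\eta)\le c\,\omega(\eta)\qquad(c\ge1).\tag{2}$$

Fix a target coverage $C\ge1$ and set $\eta=5CL/n$. Abbreviate $\tau_P=\tau_{\widehat P,P}$ and $h_P^2=h^2_{\widehat P,P}$. The design problem asks for model weights whose disagreement controls the error of every plausible model along every policy:

$$\widehat\omega=\min_{\rho\ge0,\ \lambda\in\mathbb R_+^{\mathcal V}}\ \rho+\eta\sum_{P'}\lambda_{P'}\quad\text{s.t.}\quad\langle d,\tau_P\rangle\le\rho+\sum_{P'}\lambda_{P'}\langle d,h^2_{P'}\rangle\quad\forall d\in\mathcal D(\widehat P),\ P\in\mathcal V.\tag{3}$$

This problem involves neither a task nor $\mu$.

**Proposition 2.** $\widehat\omega\le2\omega(\eta)$.

The proof is in Appendix A.2. Let $\lambda$ solve (3) and put $\Lambda=\sum_P\lambda_P$. Draw

$$N=\Big\lceil\frac{2}{\eta}\Big(H\log(|\mathcal A|+1)+\log\frac1\delta\Big)\Big\rceil$$

models $P^1,\dots,P^N$ independently from $\lambda/\Lambda$. The proposed backup is

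$$B_x(u)=\widehat P_xu-2H\Lambda\,f(x),\qquad f(x)=\frac1N\sum_{k=1}^Nh^2_{P^k}(x).\tag{4}$$

If $\Lambda=0$, there is no penalty. The function $f$ is the ensemble's variance about the fitted model, measured in Hellinger distance.

### 5.2 Theoretical Analysis

**Theorem 1 (Upper bound).** *With probability at least $1-2\delta$, for all tasks and all policies $\pi$, the greedy policy of (4) satisfies*

$$J_{P^\star}(\pi)-J_{P^\star}(\widehat\pi)\le\Big(2+\frac{4C_\pi}{C}\Big)H^2\,\widehat\omega .$$

*In particular, the regret is at most $12H^2\omega(5CL/n)$ whenever $C_\pi\le C$. The same bounds hold with any number of goals.*

**Theorem 2 (Lower bounds).** *Fix any finite class $\mathcal P$ and any $n$.*

*(a) For every frozen learner there are $P^\star\in\mathcal P$ and $\mu$ such that*

$$\mathbb E\ \sup_{\text{tasks}}\ \sup_{\pi:\,C_\pi\le1}\big[J_{P^\star}(\pi)-J_{P^\star}(\widehat\pi)\big]\ \ge\ \frac1{16}\,\omega\Big(\frac1{8n}\Big).$$

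*(b) For every goal-wise learner with $M$ goals there are $P^\star\in\mathcal P$, a data distribution, and tasks fixed in advance, such that a deterministic optimal policy $\pi^\star$ has $C_{\pi^\star}\le1$ and*

$$\mathbb E\big[J_{P^\star}(\pi^\star)-J_{P^\star}(\widehat\pi)\big]\ \ge\ \frac1{16}\,\omega\Big(\frac1{8n}\Big)-\frac{(n+1)^2}{M}.$$

The proofs are in Appendices A.3 and A.4. The main step in (a) extracts an additive penalty from an arbitrary nonlinear backup. This penalty must be large along each policy of a star, so it is also large along their covered mixture.

The same modulus governs an online problem. Let $\Pi$ be a set of deterministic stationary policies. In each of $T$ episodes, a learner chooses $\pi\in\Pi$ and observes transitions $0,\dots,G$ of its run in $P^\star$, where $G$ is independent with $\Pr(G\ge t)=\gamma^t$. Let $q^\pi_P$ be the law of transition $G$ in model $P$; this record is empty if the policy has stopped. The learner outputs $\widetilde P\in\mathcal P$ and incurs the loss

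$$\ell_\Pi(\widetilde P,P^\star)=\max_{\pi\in\Pi}\mathrm{TV}\big(q^\pi_{\widetilde P},q^\pi_{P^\star}\big).$$

For $v\equiv0$, the output evaluates every policy in $\Pi$ under every reward to within $H\ell_\Pi$. Define

$$\mathrm{Err}_T=\max_\Pi\ \inf_{\text{learners}}\ \max_{P^\star\in\mathcal P}\ \mathbb E\,\ell_\Pi(\widetilde P,P^\star).$$

**Theorem 3 (Exploration).** *For every $\eta>0$,*

$$\mathrm{Err}_T\le2H\Big(\omega(\eta)+\frac{8\log|\mathcal P|}{\eta T}\Big),\qquad\text{and}\qquad\mathrm{Err}_T\ge\frac{\omega(\eta)}{16}\ \text{ if }\ T\le\frac{\omega(\eta)}{1024H\eta}.$$

The proof is in Appendix A.5. Together, the three theorems give the main conclusion.

**Corollary 1 (Universality and equivalence).** *Suppose that, with $n$ records, some frozen learner has worst-case regret at most $\varepsilon$ in the sense of Theorem 2(a), or that for every $M$ some goal-wise learner does so in the sense of Theorem 2(b). Then:*

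1. *with at least $40CLn$ records, operator (4) has regret at most $192H^2\varepsilon$ against all policies with $C_\pi\le C$, with probability at least $1-2\delta$;*
2. *$\mathrm{Err}_T\le64H\varepsilon$ for $T\ge4n\log|\mathcal P|/\varepsilon$.*

*Conversely, if $\mathrm{Err}_T\le\varepsilon$, then the guarantee in item 1 holds with at least $320CLHT/\varepsilon$ records.*

*Proof.* Theorem 2 gives $\omega(1/(8n))\le16\varepsilon$, and the two items follow from Theorems 1 and 3. For the converse, take $\eta=\varepsilon/(64HT)$. If $\omega(\eta)>16\varepsilon$, Theorem 3 would give $\mathrm{Err}_T>\varepsilon$. Hence $\omega(\eta)\le16\varepsilon$, and Theorem 1 applies. ∎

Proposition 1 shows that offline RL needs none of the structure that exploration requires. By Corollary 1, this advantage is lost once the conservatism is frozen.

### 5.3 Implementation

By linear programming duality, the constraint for $P$ in (3) holds exactly when some $\varphi_P\ge0$ satisfies

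$$(1-\gamma)\varphi_P(s_0)\le\rho,\qquad\varphi_P(s)\ge\tau_P(x)-\sum_{P'}\lambda_{P'}h^2_{P'}(x)+\gamma\widehat P_x\varphi_P\quad\text{for all }x=(s,a).$$

So (3) is a linear program of size polynomial in $|\mathcal S|$, $|\mathcal A|$ and $|\mathcal V|$. It does not require knowledge of $\omega$, and its value $\widehat\omega$ is a computable regret certificate.

**Algorithm 1: Offline RL with a designed ensemble**

1. Compute $\widehat P$ and $\mathcal V$ from the dataset.
2. Solve (3) and draw $N$ models from $\lambda/\Lambda$.
3. Freeze the backup (4).
4. For each task, compute the fixed point of $\mathcal T$ and return a greedy policy.

## 6 Examples and Separations

This section considers three questions. **Q1:** Which classes have a small star modulus? **Q2:** Can the ensemble minimum replace penalty (4)? **Q3:** Is adversarial training ever necessary? The proofs are in Appendix A.6.

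### 6.1 Classes with a Small Modulus (Q1)

Let $C_{\rm cov}=\max_{P\in\mathcal P}\sum_x\max_{d\in\mathcal D(P)}d(x)$ be the coverability of the class [Xie et al., 2023].

**Proposition 3.**

*(a) $\omega(\eta)\le\sqrt{2C_{\rm cov}\eta}$. If every model has a transition matrix of rank at most $k$, then $C_{\rm cov}\le k|\mathcal A|$.*

*(b) Suppose the models are indexed by $\theta\in\mathbb R^k$, and positive semidefinite matrices $W(x)$ satisfy*

$$\|\theta-\theta'\|^2_{W(x)}\le h^2_{P_\theta,P_{\theta'}}(x)\le K\|\theta-\theta'\|^2_{W(x)}.$$

*Then $\omega(\eta)\le\sqrt{2Kk\eta}$.*

For low-rank models with unknown features, one frozen penalty therefore has regret $O(H^2\sqrt{k|\mathcal A|CL/n})$ on all tasks. The behavior policy may be deterministic.

### 6.2 The Ensemble Minimum (Q2)

**Theorem 4.** *For every $m\ge4$ there are a class of $m$ models with two actions, $\gamma=1/2$ and $C_{\rm cov}\le3$, a reward $r(s,a)$ without fallback, and a behavior policy with the following property.*

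*Choose any nonempty ensemble from the class and any $\beta\ge0$, using both the data and the reward. If $n\le m$, then for some true model the greedy policy of (1) is worse than the behavior policy by at least $1/60$ in expectation.*

On this class Algorithm 1 has regret $O(\sqrt{\log(m/\delta)/n})$ against the behavior policy.

The minimum fails at an action where the members predict different next states of similar value. Each member's predicted state looks safe because that member reveals the hazard there. The true model leads to a state whose hazard the ensemble has missed. Enlarging the ensemble until it marks all possible hazards also rules out the covered behavior. For the same reason, the pointwise bound $\max_{P\in\mathcal V}\tau_P$ is vacuous on this class.

### 6.3 One Neuron (Q3)

Let $\mathcal A$ consist of $m=\lfloor e^{k/16}\rfloor$ unit vectors in $\mathbb R^k$ with pairwise inner products at most $1/2$. Let $\gamma=1/2$, and let the states *win* and *lose* be absorbing. For $\theta\in\mathcal A\cup\{0\}$, define

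$$P_\theta(\textit{lose}\mid s_0,a)=\max\{0,\ 2\langle\theta,a\rangle-1\}.$$

**Corollary 2.** *On this class, adversarial training has regret $O\big(\sqrt{C_\pi(k+\log(1/\delta))/n}\big)$. If $n\le m/4$, every frozen learner has worst-case regret at least $1/32$, and every goal-wise learner has worst-case regret at least $1/32-(n+1)^2/M$.*

## 7 Conclusion

A conservative Bellman operator fixed in advance is sample-efficient exactly when the star modulus is small, or equivalently when the class can be explored within every policy set. In that case, the mean squared disagreement of a designed ensemble is enough. Otherwise no frozen uncertainty set or penalty can replace adversarial training.

The results concern finite realizable classes, and the regret bounds differ by a factor of order $H^2$. The design problem is polynomial in $|\mathcal V|$ rather than in $\log|\mathcal V|$. Solving it for large neural classes remains open.

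## Appendix A: Proofs

### A.1 Two Standard Lemmas and Proof of Proposition 1

**Lemma 1.** *With probability at least $1-\delta$, $P^\star\in\mathcal V$, and every $P\in\mathcal V$ satisfies $\langle\mu,h^2_{P^\star,P}\rangle\le3L/(2n)$ and $\langle\mu,h^2_{\widehat P,P}\rangle\le5L/n$.*

*Proof.* Let $Z_P$ be the likelihood ratio of $P$ to $P^\star$ on the dataset. Then $\mathbb EZ_P\le1$ and

$$\mathbb E\sqrt{Z_P}=(1-\langle\mu,h^2_{P^\star,P}\rangle)^n\le e^{-n\langle\mu,h^2_{P^\star,P}\rangle}.$$

By Markov's inequality and a union bound, with probability at least $1-\delta$, every $P$ satisfies

$$\log Z_P\le L,\qquad n\langle\mu,h^2_{P^\star,P}\rangle\le L-\tfrac12\log Z_P.$$

The first inequality gives $P^\star\in\mathcal V$. For the second, note that $\log Z_P\ge-L$ on $\mathcal V$ and $\log Z_{\widehat P}\ge0$. Finally use $h^2_{\widehat P,P}\le2h^2_{P^\star,\widehat P}+2h^2_{P^\star,P}$. ∎

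**Lemma 2.** *For any models $P,P'$ and policy $\pi$, there is a policy $\pi^\circ$ whose occupancy $d^\circ=d^{\pi^\circ}_{P'}$ satisfies $d^\circ\le\min(d^\pi_P,d^\pi_{P'})$. Moreover, with $e=\langle d^\circ,\tau_{P,P'}\rangle$, every task satisfies*

$$|J_P(\pi)-J_{P'}(\pi)|\le H^2e,\qquad J_P(\pi)-J_{P'}(\pi^\circ)\le H^2e,\qquad\mathrm{TV}(q^\pi_P,q^\pi_{P'})\le He.$$

*Proof.* Couple the runs of $\pi$ in $P$ and $P'$ maximally until they first separate. Let $\pi^\circ$ follow $\pi$, but stop after a transition $(x,s')$ with probability $1-\min\{1,P(s'|x)/P'(s'|x)\}$. In $P'$, this reproduces the coupled run stopped at separation. Hence $d^\circ$ counts only pairs that occur in both runs.

If $p_t$ is the probability of separating at transition $t$, then $\sum_t\gamma^tp_t=He$. In each run, the return from transition $t$ onward lies in $[0,\gamma^tH]$, which gives the first two bounds. Transition $G$ can differ only if $G\ge t$, which gives the third. ∎

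*Proof of Proposition 1.* On the event of Lemma 1, $J_{P^\star}(\pi_{\rm adv})\ge\min_{P\in\mathcal V}J_P(\pi)$. For $P\in\mathcal V$, Lemma 2 and Cauchy–Schwarz give

$$J_{P^\star}(\pi)-J_P(\pi)\le H^2\sqrt{2\langle d^\pi_{P^\star},h^2_{P^\star,P}\rangle}\le H^2\sqrt{3C_\pi L/n}.\qquad∎$$

### A.2 Proof of Proposition 2

Write $\omega=\omega(\eta)$. Consider the following finite zero-sum game. The maximizer picks a vertex $d$ of $\mathcal D(\widehat P)$ and a model $P\in\mathcal V$. The minimizer picks $P'\in\mathcal V$. The payoff is

$$\langle d,\tau_P\rangle-\frac\omega\eta\langle d,h^2_{P'}\rangle.$$

Take a mixed strategy $(w_i,d_i,P_i)$ of the maximizer, and put $\eta'=\max_{P'\in\mathcal V}\langle\bar d,h^2_{P'}\rangle$. This strategy is an $\eta'$-star centered at $\widehat P$. Against a model $P'$ attaining $\eta'$, its payoff is at most $\omega(\eta')-\omega\eta'/\eta$. This is at most $\omega$ if $\eta'\le\eta$, and at most $0$ otherwise, by (2).

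By the minimax theorem, some distribution $\nu$ on $\mathcal V$ holds the payoff to at most $\omega$ for every vertex $d$ and every $P$. By linearity the same holds for every $d\in\mathcal D(\widehat P)$. So $\rho=\omega$ and $\lambda=(\omega/\eta)\nu$ are feasible in (3), with value $2\omega$. ∎

### A.3 Proof of Theorem 1

**Lemma 3.** *Given the dataset, with probability at least $1-\delta$ over the ensemble,*

$$\langle d,\tau_P\rangle\le\widehat\omega+2\Lambda\langle d,f\rangle\qquad\text{for all }d\in\mathcal D(\widehat P),\ P\in\mathcal V.\tag{5}$$

*Proof.* The case $\Lambda=0$ is immediate. Otherwise, the argument is a PAC-Bayes bound [Catoni, 2007] over trajectories.

Draw the geometric time $G$, and run a policy $\pi$ in $\widehat P$ through its decision at time $G$. Let $\xi$ be the outcome and $\mathbb Q_\pi$ its law. Put $F_P(\xi)=h^2_P(x_G)$, or $0$ if the policy has stopped. Then $\mathbb E_{\mathbb Q_\pi}F_P=\langle d^\pi_{\widehat P},h^2_P\rangle$.

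Let $\mathbb Q_0$ be the law for the policy that chooses uniformly among the actions and stopping. The likelihood ratio of $\mathbb Q_\pi$ to $\mathbb Q_0$ is at most $(|\mathcal A|+1)^{G+1}$, and $\mathbb E[G+1]=H$. Hence

$$\mathrm{KL}(\mathbb Q_\pi\|\mathbb Q_0)\le H\log(|\mathcal A|+1).$$

Put $\bar F=\sum_P(\lambda_P/\Lambda)F_P$ and $Y=\sum_{k\le N}(\bar F/2-F_{P^k})$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the expectation of $e^{Y(\xi)}$ over the ensemble is at most $1$ for each $\xi$. By Markov's inequality, $\mathbb E_{\mathbb Q_0}e^Y\le1/\delta$ with probability at least $1-\delta$. On this event, the Donsker–Varadhan inequality gives, for all $\pi$,

$$\mathbb E_{\mathbb Q_\pi}Y\le\mathrm{KL}(\mathbb Q_\pi\|\mathbb Q_0)+\log\mathbb E_{\mathbb Q_0}e^Y\le N\eta/2.$$

Equivalently, $\sum_P\lambda_P\langle d,h_P^2\rangle\le2\Lambda\langle d,f\rangle+\Lambda\eta$ for every $d\in\mathcal D(\widehat P)$. Substitute this into the constraint of (3) and use $\rho+\Lambda\eta=\widehat\omega$. ∎

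*Proof of Theorem 1.* Work on the events of Lemmas 1 and 3. Backup (4) defines an MDP with penalized rewards, so its fixed point satisfies

$$\widehat V(s_0)=\max_{\pi'}\big\{J_{\widehat P}(\pi')-2H^2\Lambda\langle d^{\pi'}_{\widehat P},f\rangle\big\},$$

and $\widehat\pi$ attains the maximum. Since $P^\star\in\mathcal V$, Lemma 2 and (5) give

$$J_{P^\star}(\widehat\pi)\ge J_{\widehat P}(\widehat\pi)-H^2\langle d^{\widehat\pi}_{\widehat P},\tau_{P^\star}\rangle\ge\widehat V(s_0)-H^2\widehat\omega.$$

Next apply Lemma 2 to the comparator $\pi$, with $P=P^\star$ and $P'=\widehat P$. Using (5) at $d^\circ$,

$$\widehat V(s_0)\ge J_{\widehat P}(\pi^\circ)-2H^2\Lambda\langle d^\circ,f\rangle\ge J_{P^\star}(\pi)-H^2\widehat\omega-4H^2\Lambda\langle d^\circ,f\rangle.$$

Because $d^\circ\le d^\pi_{P^\star}$, the two displays yield

$$J_{P^\star}(\pi)-J_{P^\star}(\widehat\pi)\le2H^2\widehat\omega+4H^2\Lambda\langle d^\pi_{P^\star},f\rangle.\tag{6}$$

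All ensemble members lie in $\mathcal V$. Hence $\langle d^\pi_{P^\star},f\rangle\le5C_\pi L/n=\eta C_\pi/C$ by Lemma 1. The theorem follows from $\Lambda\eta\le\widehat\omega$ and Proposition 2.

With goals, discard the goal from each record and average (6) over goals. The averaged occupancy is at most $C_\pi$ times the marginal of $\mu$ on $\mathcal X$, so the same bound results. ∎

### A.4 Proof of Theorem 2

Take $\eta=1/(8n)$ and a star attaining $\omega=\omega(\eta)$, with each $d_i$ the occupancy in $P_0$ of a deterministic stationary policy $\pi_i$. Write $\tau_i=\tau_{P_0,P_i}$ and $e_i=\langle d_i,\tau_i\rangle$, so that $\sum_iw_ie_i=\omega$.

Let $\mathbb D_P$ be the law of the dataset under model $P$ and $\mu=\bar d$. Then $h^2(\mathbb D_{P_0},\mathbb D_{P_i})\le n\eta=1/8$, so

$$\mathrm{TV}(\mathbb D_{P_0},\mathbb D_{P_i})\le1/2.\tag{7}$$

For each $i$ and $x$, let $E=\{s':P_0(s'|x)>P_i(s'|x)\}$ and $\zeta_i(x,s')=\mathbf 1\{s'\in E\}-P_i(E|x)$. Then $|\zeta_i|\le1$. The mean of $\zeta_i(x,\cdot)$ is $0$ under $P_i$ and $\tau_i(x)$ under $P_0$.

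Subtract $1/2$ from all rewards and $H/2$ from all payoffs and values. Every return drops by $H/2$, so regrets are unchanged. Rewards now range over $[-\frac12,\frac12]$ and payoffs over $[-\frac H2,\frac H2]$. A backup becomes $u\mapsto B_x(u+H/2)-H/2$, which still satisfies Definition 1.

**Part (a).** Fix a backup $B$. Let $R_0$ and $R_i$ be the double supremum in the theorem when $\mu=\bar d$ and the true model is $P_0$ or $P_i$, respectively. These are nonnegative, as a constant task shows. Define

$$b(x)=\max\big\{(P_0)_xu:\ u\in[-\tfrac12,\tfrac12]^{\mathcal S},\ B_x(u)\le0\big\}.$$

The maximum is attained, at some $u_x$, because $B_x$ is continuous and $u=0$ is feasible. In particular $b\ge0$.

*Step 1: $R_0\ge H\langle\bar d,b\rangle$.* Take $r(x,\cdot)=u_x$, $v=0$ on $\mathcal S$, and $v(s_0)=\kappa>0$. Since $B_x(u_x)\le0$, the fixed point is zero on $\mathcal S$, and the greedy policy stops at $s_0$ with return $\kappa$. A policy with occupancy $\bar d$ has $C_\pi\le1$ and earns at least $H\langle\bar d,b\rangle$ in $P_0$. Let $\kappa\downarrow0$.

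*Step 2: $R_i\ge e_i/4-H\langle d_i,b\rangle$.* Put $\alpha=1/4$. Let $\varphi$ be the optimal value in $P_0$ for reward $\alpha\tau_i/H-b$ and stopping payoff zero:

$$\varphi(s)=\max\{0,\max_a\psi(s,a)\},\qquad\psi(x)=\frac\alpha H\tau_i(x)-b(x)+\gamma(P_0)_x\varphi.$$

Then $0\le\varphi\le\alpha$, $\psi\le\alpha$, and $\varphi(s_0)\ge\alpha e_i-H\langle d_i,b\rangle$. It suffices to show $R_i\ge\varphi(s_0)$, so assume $\varphi(s_0)>0$. For $\kappa\in(0,\varphi(s_0))$, consider the task

$$r=\frac\alpha H(\zeta_i-1),\qquad v=-\alpha\text{ on }\mathcal S,\qquad v(s_0)=-\alpha+\kappa.$$

Let $V_0=\varphi-\alpha$. Fix $x$ with $\psi(x)>0$ and put

$$u=r(x,\cdot)+\gamma V_0=-\alpha+\frac\alpha H\zeta_i(x,\cdot)+\gamma\varphi.$$

Then $u\in[-2\alpha,0]^{\mathcal S}$ and $(P_0)_xu=-\alpha+\psi(x)+b(x)$. The claim is that

$$B_x(u)\ge-\alpha+\psi(x).\tag{8}$$

If not, $B_x(u)\le t$ for some $t\in[-\alpha,-\alpha+\psi(x))$. Since $t\le0$, condition 2 gives $B_x(u-t)\le0$. Also $u-t\in[-\frac12,\frac12]^{\mathcal S}$. The definition of $b$ then gives $b(x)\ge(P_0)_xu-t>b(x)$, a contradiction.

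By (8), $\mathcal TV_0\ge V_0$ at states where $\varphi>0$. At the other states, stopping gives the same inequality. By monotonicity, the fixed point is at least $V_0$. At $s_0$ it therefore exceeds $v(s_0)$, so the greedy policy does not stop there.

In $P_i$, each step has expected reward $-\alpha/H$ and each later stop pays $-\alpha$. Every policy that does not stop at $s_0$ thus has return exactly $-\alpha$. Stopping at once has occupancy zero and return $-\alpha+\kappa$. Hence $R_i\ge\kappa$. Let $\kappa\uparrow\varphi(s_0)$.

*Step 3: averaging.* Put $\widetilde R_i=\min\{R_i,e_i/4\}$, which still satisfies the bound of Step 2. Since $\bar d=\sum_iw_id_i$, Steps 1 and 2 give, for every backup,

$$R_0+\sum_iw_i\widetilde R_i\ge\omega/4.$$

Take expectations under $\mathbb D_{P_0}$. By (7), $\mathbb E_{P_0}\widetilde R_i\le\mathbb E_{P_i}R_i+e_i/8$. Therefore

$$\mathbb E_{P_0}R_0+\sum_iw_i\mathbb E_{P_i}R_i\ge\omega/8,$$

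and one of these expectations is at least $\omega/16$.

**Part (b).** Define task $i$ as follows. The reward is $\zeta_i/(2H)$ at pairs $(s,\pi_i(s))$ and $-1/2$ at all other pairs. The payoff is $0$ on $\mathcal S$ and $e_i/4$ at $s_0$.

In $P_0$, the pairs of $\pi_i$ have expected reward in $[0,1/(2H)]$. All values are then at most $1/2$, so every other action is worse than stopping. It follows that $\pi_i$ is optimal, with return $e_i/2$. Stopping at $s_0$ loses $e_i/4$.

In $P_i$, no expected reward is positive. Stopping at $s_0$ is optimal, and not stopping loses at least $e_i/4$.

Give each goal $z$ an independent label $i(z)\sim w$, and set $\mu(z,x)=d_{i(z)}(x)/M$. Consider two kinds of instance:

- In instance $0$, the model is $P_0$ and goal $z$ has task $i(z)$.
- In instance $i$, the model is $P_i$ and every goal has task $i$.

In each, the optimal policy described above is deterministic and has concentrability at most one.

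Except with probability $(n+1)^2/M$, the test goal and the goals of the $n$ records are distinct. Up to this error in total variation, their labels may be drawn afresh. The transitions then have law $\mathbb D_P$, and they are independent of the goals and of the test label.

In this idealized experiment, let $p_i(P)$ be the probability that the learner does not stop at $s_0$ when the test goal has task $i$. The learner is goal-wise, so this probability does not depend on the other goals' tasks. The regret is at least $\sum_iw_i\frac{e_i}4(1-p_i(P_0))$ in instance $0$, and at least $\frac{e_i}4p_i(P_i)$ in instance $i$.

By (7), $p_i(P_i)\ge p_i(P_0)-1/2$. The first regret plus the $w$-average of the others is therefore at least $\omega/8$. So some instance has regret at least $\omega/16-(n+1)^2/M$ on average over labelings, and hence for some fixed labeling. ∎

### A.5 Proof of Theorem 3

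Write $d\otimes P$ for the law of a record with $x\sim d$ and $s'\sim P(\cdot|x)$. Fix a policy, and let $d,d'$ be its occupancies and $q,q'$ its record laws in $P,P'$. For either TV or $h$, the distance from $d\otimes P'$ to $q'=d'\otimes P'$ is at most the distance from $q$ to $q'$, by data processing. The triangle inequality then gives

$$\langle d,\tau_{P,P'}\rangle\le2\,\mathrm{TV}(q,q'),\qquad\langle d,h^2_{P,P'}\rangle\le4h^2(q,q').\tag{9}$$

**Upper bound.** Every family $(w_i,d_i,P_i)$ with center $P_0$ satisfies

$$\sum_iw_i\langle d_i,\tau_{P_0,P_i}\rangle\le\omega(\eta)+\frac1\eta\sum_iw_i\langle\bar d,h^2_{P_0,P_i}\rangle.\tag{10}$$

Indeed, replace $(d_i,P_i)$ by $(0,P_0)$ whenever $\langle\bar d,h^2_{P_0,P_i}\rangle>\eta$. The result is an $\eta$-star, and each removed term was at most $w_i$.

Fix $\Pi$, and consider learners that use only transition $G$ of each episode. There are finitely many deterministic learners of this kind. By the minimax theorem, it suffices to bound the Bayes risk for each prior.

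In each episode, draw $P_a,P_b$ independently from the posterior. Play a policy $\pi_{ab}=\pi_{ba}\in\Pi$ attaining $\ell_\Pi(P_a,P_b)$. At the end, output the draw $P_a$ of a uniformly random episode.

Given the past, $P^\star,P_a,P_b$ are independent and identically distributed. The triangle inequality through $P^\star$ and Lemma 2 give

$$\mathbb E\,\ell_\Pi(P_a,P^\star)=\mathbb E\,\ell_\Pi(P_a,P_b)\le2H\,\mathbb E\langle d^{\pi_{ab}}_{P^\star},\tau_{P^\star,P_a}\rangle.$$

Apply (10) with center $P^\star$ and index $(a,b)$. With $P_c$ a further independent posterior draw, the last expectation is at most

$$\omega(\eta)+\frac1\eta\,\mathbb E\langle d^{\pi_{ab}}_{P^\star},h^2_{P^\star,P_c}\rangle.$$

Condition on $\pi=\pi_{ab}$, and let $\bar q$ be the posterior mean of $q_P^\pi$. By (9),

$$\mathbb E\langle d^\pi_{P^\star},h^2_{P^\star,P_c}\rangle\le4\,\mathbb Eh^2(q^\pi_{P^\star},q^\pi_{P_c})\le16\,\mathbb Eh^2(q^\pi_{P^\star},\bar q)\le8\,\mathbb E\,\mathrm{KL}(q^\pi_{P^\star}\|\bar q).$$

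The final expectation is the information about $P^\star$ gained in this episode. These gains sum to at most $\log|\mathcal P|$ in expectation. Averaging over episodes proves the upper bound.

**Lower bound.** Take a star attaining $\omega=\omega(\eta)>0$, with deterministic policies $\pi_i$ and errors $e_i$ as in Appendix A.4. Write $h_i^2=h^2_{P_0,P_i}$.

The indices with $e_i\ge\omega/2$ have total weight at least $\omega/2$. Let $\nu$ be $w$ conditioned on them. Then $\mathbb E_{i,j\sim\nu}\langle d_j,h_i^2\rangle\le2\eta/\omega$. By Markov's inequality, the set

$$I=\big\{j\in\operatorname{supp}\nu:\ \mathbb E_{i\sim\nu}\langle d_j,h_i^2\rangle\le4\eta/\omega\big\}$$

has $\nu(I)\ge1/2$. So for every $j\in I$, the average of $\langle d_j,h_i^2\rangle$ over $i\sim\nu(\cdot|I)$ is at most $8\eta/\omega$.

Let $\Pi=\{\pi_j:j\in I\}$ and fix a learner. Let $S_i$ be the sum of $h_i^2(x)$ over all observed transitions. Under $P_0$, an episode with $\pi_j$ contributes $H\langle d_j,h_i^2\rangle$ in expectation. Hence some $i\in I$ has

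$$\mathbb E_{P_0}S_i\le8HT\eta/\omega\le1/128.$$

Let $\mathbb P_0,\mathbb P_i$ be the laws of the whole interaction under $P_0,P_i$. Define a hybrid law $\mathbb P'$. It uses $P_i$ while the running sum of $h_i^2$, including the current pair, is at most $1/32$, and uses $P_0$ afterward.

With budget $c$ remaining, the Hellinger affinity between the continuations of $\mathbb P_0$ and $\mathbb P'$ is at least $1-c$. This follows for any finite number of steps by induction, since $(1-y)(1-(c-y))\ge1-c$ for $0\le y\le c$. It passes to the limit. Thus $\mathrm{TV}(\mathbb P_0,\mathbb P')\le\sqrt{2/32}=1/4$.

The laws $\mathbb P'$ and $\mathbb P_i$ agree on $\{S_i\le1/32\}$, and $\mathbb P_0(S_i>1/32)\le1/4$. Therefore $\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le1/2$.

By (9), $\ell_\Pi(P_0,P_i)\ge e_i/2\ge\omega/4$. By the triangle inequality, the risks under $P_0$ and $P_i$ sum to at least $\ell_\Pi(P_0,P_i)\big(1-\mathrm{TV}(\mathbb P_0,\mathbb P_i)\big)\ge\omega/8$. One of them is at least $\omega/16$. ∎

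### A.6 Proofs for Section 6

*Proof of Proposition 3.* Take an $\eta$-star with positive weights, and write $\tau_i=\tau_{P_0,P_i}$ and $h_i^2=h^2_{P_0,P_i}$.

(a) Since $\langle\bar d,\tau_i^2\rangle\le2\eta$, Cauchy–Schwarz gives

$$\sum_iw_i\langle d_i,\tau_i\rangle\le\sqrt{2\eta}\,\Big(\sum_{x:\bar d(x)>0}\frac{\sum_iw_id_i(x)^2}{\bar d(x)}\Big)^{1/2}\le\Big(2\eta\sum_x\max_id_i(x)\Big)^{1/2}.$$

If $P$ has rank at most $k$, choose a basis of rows $P(\cdot|x_j)$ with maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Thus

$$d(s,a)\le(1-\gamma)\mathbf 1\{s=s_0\}+\gamma\sum_jP(s|x_j)$$

for every $d\in\mathcal D(P)$. The right side sums to at most $k|\mathcal A|$.

(b) Put $W_i=\sum_xd_i(x)W(x)$ and $\bar W=\sum_iw_iW_i$. With $\bar W^+$ the pseudoinverse, $W_i\preceq\operatorname{tr}(\bar W^+W_i)\,\bar W$. Also $\|\theta_i-\theta_0\|^2_{\bar W}\le\eta$. Hence $\langle d_i,h_i^2\rangle\le K\eta\operatorname{tr}(\bar W^+W_i)$, and these traces have $w$-average at most $k$. Finish with $\langle d_i,\tau_i\rangle\le\sqrt{2\langle d_i,h_i^2\rangle}$ and Jensen's inequality. ∎

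*Proof of Theorem 4.* The states are *gate*, $c_1,\dots,c_m$, and the absorbing states *win* and *lose*. The actions are *go* and *exit*. From $s_0$, either action leads to *gate* with probability $1/2$ and otherwise to a uniform $c_j$. For $y\in\{1,\dots,m\}$, model $P_y$ has the following transitions.

| State | *go* leads to | *exit* leads to | Reward for *exit* |
|---|---|---|---|
| *gate* | $c_y$ | *lose* | $1/5$ |
| $c_j$ with $j\ne y$ | *win* | *lose* | $1/2$ |
| $c_y$ | *lose* | *lose* | $1/2$ |

The state *win* pays $1$ per step, so its value is $2$. All other rewards are zero.

The maximal occupancies are at most $\frac12$ for $s_0$, $\frac18$ for *gate*, $\frac3{16}$ in total for the $c_j$, and $\frac14$ for each absorbing state. With two actions, $C_{\rm cov}\le21/8$.

The behavior policy exits at *gate* and goes everywhere else. Its occupancy $\mu$ does not depend on $y$, and $\mu(c_j,\textit{go})=1/(8m)$.

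First, the greedy policy always goes at *gate*. Exiting shows that $V(c_j)\ge1/2$ for every $j$.

- If $\beta\le1$, backup (1) is an average of such values, so going at *gate* is worth at least $1/4>1/5$.
- If $\beta>1$ and $P_j$ is a member, going at $c_j$ is worth at most $0$, so $V(c_j)=1/2$. All members then predict the same next value at *gate*, and going is worth exactly $1/4$.

Let $p_j$ be the learned probability of exiting at $c_j$, and let $\bar p$ be the average of the $p_j$. In $P_y$, the regret against the behavior policy is $X/4$, where

$$X=\Big(\frac15-\frac{p_y}4\Big)+\Big(\frac{\bar p}2-\frac{p_y}m\Big).$$

Let $y$ be uniform. Consider a reference law for the data in which going at any $c_j$ always wins. Under this law, $(p_j)$ is independent of $y$, so

$$\mathbb EX=\tfrac15+\big(\tfrac14-\tfrac1m\big)\mathbb E\bar p\ge\tfrac15.$$

The true law differs from the reference only through records at $(c_y,\textit{go})$. Their total variation distance is at most $n/(8m)\le1/8$. Since $X$ ranges over an interval of length at most one, the expected regret is at least $\frac14(\frac15-\frac18)>\frac1{60}$. This holds on average over $y$, and hence for some $y$. ∎

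*Proof of Corollary 2.* Two random vectors in $\{\pm k^{-1/2}\}^k$ have inner product above $1/2$ with probability at most $e^{-k/8}$. A union bound therefore gives the action set.

Under $P_0$ every action wins. Under $P_\theta$ with $\theta\in\mathcal A$, exactly the action $\theta$ loses. Take center $P_0$ and uniform weights on $\mathcal A$, and let $d_\theta$ be the occupancy of playing $\theta$ and then stopping. This is a $1/(2m)$-star of value $1/2$. Hence $\omega(1/(8n))\ge1/2$ for $n\le m/4$, and Theorem 2 gives the lower bounds. The upper bound is Proposition 1. ∎

## Appendix B: Further Discussion

**The factor $C\log|\mathcal P|$:** It cannot be removed from Theorem 1 in general. Two-action contextual bandits with $S$ contexts have $C_{\rm cov}=O(1)$, so $\omega(\eta)=O(\sqrt\eta)$. For $C\ge2$, their minimax regret has order $\sqrt{CS/n}$, already on a subclass with $\log|\mathcal P|=O(S)$ [Rashidinejad et al., 2021].

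**Why every policy set is needed:** Add to the class of Section 6.3 an action that reveals $\theta$. Unrestricted exploration becomes easy, but the star in Corollary 2 remains, because the offline data need not contain that action.

**Scope of the lower bounds:** Theorem 2 uses the fallback payoff and rewards that depend on the next state. Theorem 4 uses neither. Theorem 2 does not apply to methods that refit their models or penalties against the learned policy across the whole state space, such as RAMBO and ARMOR.
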